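\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Values and Equilibria of an Adversarial Status Updating Game beyond Stationary Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information game of Banerjee and Ulukus, in which a base station updates $N\geq2$ users over $T$ slots and an adversary jams at most $B=\lfloor\alpha T\rfloor$ slots. The known equilibria confine the base station to a stationary distribution. We allow every randomized policy, either with delivery feedback or open-loop, against an adversary that is either oblivious or adaptive. In the model with $N_{sub}\geq2$ sub-carriers, we give an exact Nash equilibrium for every $T$ when there is feedback and the adversary is oblivious. For fixed $N$, $N_{sub}$ and $\alpha$, we find the values of all four games within $O(1/T)$. With feedback, the limit is $\frac{N+1}{2}(1+\frac{\alpha}{N_{sub}-1})$, which closes a gap of a factor $\frac{2N_{sub}}{N_{sub}-1}$. In the model without diversity, let $\Delta_0=\frac{B(B+1)}{2NT}+\frac{N+1}{2}$. Against an oblivious adversary, the value is $\Delta_0-\frac{\alpha(N-1)}{2N}+o(1)$ with feedback and $\Delta_0+\frac{\alpha(N-1)}{2N}+o(1)$ without it. Against an adaptive adversary, the value is $\Delta_0+\Theta(T^{-1/3})$ with feedback and $\Delta_0+\Theta(\log\log T)$ without it.
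\end{abstract}

\section{Introduction}
A receiver that monitors or controls a remote process needs recent data. The \emph{age of information}, which is the time since the newest received update was generated, quantifies this need \cite{kaul,survey}. Age accumulates quadratically during an outage, so a jammer with a limited budget gains from concentrating its attack. The scheduler then faces a conflict: regular service keeps the age low, but it also tells the jammer which slots to attack.

Jamming games for the age have been studied with an interferer that lowers the data rate \cite{nguyen,garnaev} and with a jammer that occupies the channel in continuous time \cite{xiao}, while \cite{sinha} studies competitive ratios under unconstrained erasures. We work with the budgeted adversary of \cite{bu1}, and our starting point is its game theoretic analysis by Banerjee and Ulukus \cite{bu2}. For a base station that draws its actions from a stationary distribution, \cite{bu2} finds a Nash equilibrium with diversity. Without diversity, it finds a Stackelberg equilibrium and shows that no single blocking matrix is part of a Nash equilibrium. The journal version \cite{bu3} lets the players observe the past, but its equilibria are again over stationary policies. For general policies, \cite{bu1,bu3} obtain the leading term $\frac{\alpha^2T}{2N}$ without diversity, and optimality of uniform scheduling within a factor $\frac{2N_{sub}}{N_{sub}-1}$ with diversity. On symmetric channels with random losses, max-age scheduling is optimal with feedback \cite{kadota}, and round robin is optimal without it \cite{han}. Max-age scheduling with uniform sub-carriers is proposed in \cite{bue}, where it is stated to be optimal within a factor $2$, and optimal in a special case. The adversary of \cite{bue} has a separate power constraint in each slot, whereas ours decides how to spread one budget over time. Randomly shifted regular schedules, which we also use, appear in security games \cite{kempe}.

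In this paper, we remove the stationarity restriction from both games of \cite{bu2}. Table~\ref{tab} gives the resulting values. With diversity and feedback, we find an exact Nash equilibrium against the oblivious adversary for every horizon. As $T\to\infty$, its age is lower than that of the equilibrium in \cite{bu2} by the factor $\frac{2N}{N+1}$. Without diversity, we find the value up to a vanishing additive error in three of the four cases, together with explicit strategies that are in equilibrium up to the same error. In the fourth case, an open-loop base station faces an adaptive adversary, and we show that the second term of the value is unbounded, of exact order $\log\log T$. We do not claim that the error terms written with $O(\cdot)$ are tight.

\begin{table}[h]
\centering
\caption{Average age for fixed $N\geq2$, $N_{sub}\geq2$, $0<\alpha<1$ and $T\to\infty$. Here $B=\lfloor\alpha T\rfloor$ and $\Delta_0=\frac{B(B+1)}{2NT}+\frac{N+1}{2}$.}
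\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
Base station & Adversary & Without diversity & With diversity\\
\hline
stationary \cite{bu2} & oblivious & $\Delta_0+\frac{N-1}{2}+\frac{\alpha(N-1)}{N}+o(1)$ & $N\big(1+\frac{\alpha}{N_{sub}-1}\big)+o(1)$\\
\hline
feedback & oblivious & $\Delta_0-\frac{\alpha(N-1)}{2N}+O(T^{-1/3})$ & $\frac{N+1}{2}\big(1+\frac{\alpha}{N_{sub}-1}\big)+O(\frac1T)$\\
feedback & adaptive & $\Delta_0+\Theta(T^{-1/3})$ & $\frac{N+1}{2}\big(1+\frac{\alpha}{N_{sub}-1}\big)+O(\frac1T)$\\
open-loop & oblivious & $\Delta_0+\frac{\alpha(N-1)}{2N}+O(T^{-1/2})$ & $\frac{N+1}{2}+\frac{\alpha N}{N_{sub}-1}+O(\frac1T)$\\
open-loop & adaptive & $\Delta_0+\Theta(\log\log T)$ & $\frac{N+1}{2}+\frac{\alpha N}{N_{sub}-1}+O(\frac1T)$\\
\hline
\end{tabular}
\end{table}

\section{System Models and Problem Formulation}
Both models have $N\geq2$ users, slots $1,\ldots,T$, and a budget $B=\lfloor\alpha T\rfloor$ with $0<\alpha<1$. Asymptotic statements are for $T\to\infty$ with the other parameters fixed. Except in Theorem~\ref{th:nash}, we take $T$ large enough; in particular, $B-N\geq\alpha T/2$.

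\subsection{Communication Network Model without Diversity}
In each slot, the base station sends a fresh packet to one user. Simultaneously, the adversary blocks at most one user, using at most $B$ blocks on every sample path. The packet is delivered unless its user is blocked. The age of user $i$ starts at $v_i(1)=1$. We have $v_i(t+1)=1$ if $i$ has a delivery in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise. For a policy $\pi$ of the base station and a strategy $\psi$ of the adversary, the total age and the average age are
\begin{align}
J=\sum_{t=1}^T\sum_{i=1}^N v_i(t),\qquad \Delta^{\pi,\psi}=\frac{\E[J]}{NT}.
\end{align}

Both players may randomize privately. An \emph{open-loop} policy draws its sequence of actions from an arbitrary joint distribution. The stationary policies of \cite{bu2} are a special case. A \emph{feedback} policy may also use the outcomes of its earlier transmissions. Our lower bounds for feedback policies hold even if the base station sees all earlier actions of the adversary, as in \cite{bu3}, so the results cover that setting as well. An \emph{oblivious} adversary draws its blocking matrix in advance, as in \cite{bu2}. An \emph{adaptive} adversary sees the actions of the base station in all earlier slots.

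These choices give four finite zero-sum games. By the minimax theorem \cite{neumann}, each has a Nash equilibrium in randomized strategies and a value
\begin{align}
V=\min_\pi\max_\psi\Delta^{\pi,\psi}=\max_\psi\min_\pi\Delta^{\pi,\psi}.
\end{align}
Thus, $V$ is also the Stackelberg age when the base station leads. We write the four values as $V_{\rm fb,ob}$, $V_{\rm fb,ad}$, $V_{\rm ol,ob}$ and $V_{\rm ol,ad}$. A pair $(\pi,\psi)$ is an \emph{$\epsilon$-Nash equilibrium} if neither player can improve $\Delta^{\pi,\psi}$ by more than $\epsilon$ on its own.

Let $A=\frac{N(N+1)}{2}$ and $J_0=AT+\frac{B(B+1)}{2}$, so that $\Delta_0=J_0/(NT)$. We use three descriptions of $J$. First,
\begin{align}\label{eq:xy}
\sum_{i=1}^N v_i(t)=A+x(t)+y(t),
\end{align}
where $x(t)$ is the largest age minus $N$, and $y(t)$ is the sum of the other ages minus $\frac{N(N-1)}{2}$. Ages smaller than $t$ are distinct. Hence, for $t\geq N$, the $k$th smallest age is at least $k$, and $x(t),y(t)\geq0$. We call $x(t)+y(t)$ the \emph{excess}.

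Second, call a nonempty interval $I\subseteq\{1,\ldots,T-1\}$ a \emph{window}, and let $U(I)$ be the number of users with no delivery in $I$. Then
\begin{align}\label{eq:win}
J=NT+\sum_I U(I).
\end{align}
This is the sample path form of the expansion into ``trains'' in \cite{bu1}.

Third, divide the slots of each user into \emph{gaps}, each ending with a delivery to that user or at $T$. A gap of $G$ slots, in $j$ of which the user is blocked, contributes
\begin{align}\label{eq:gap}
\frac{G(G+1)}{2}\leq\frac{j^2}{2}+G(G-j+1).
\end{align}

\subsection{Communication Network Model with Diversity}
Here, the base station also selects one of $N_{sub}\geq2$ sub-carriers in each slot. The adversary blocks at most one sub-carrier per slot, again with at most $B$ blocks in total. A packet is delivered unless its sub-carrier is blocked. The ages and the strategy classes are defined as above. We write $\tilde V$ for the values in this model, and set $q=1/N_{sub}$.

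\section{Equilibrium for Model without Diversity: Feedback Policies}
We begin with what the adversary can guarantee.

\begin{theorem}\label{th:low}
(a) Let $\psi_1$ choose a user uniformly and block it in slots $N,\ldots,N+B-1$. Against $\psi_1$, every feedback policy has $\E[J]\geq J_0-\frac{(N-1)B}{2}-O(1)$, and every open-loop policy has $\E[J]\geq J_0+\frac{(N-1)B}{2}-O(1)$.

(b) There is an adaptive strategy $\psi_2$ against which every feedback policy has $\E[J]\geq J_0+\Omega(T^{2/3})$.
\end{theorem}

\begin{Proof}
It suffices to consider deterministic policies.

(a) The chosen user $u$ is independent of the ages at time $N$, so $\E[v_u(N)]\geq\frac{N+1}{2}$. Over the times $N+1,\ldots,N+B$, user $u$ contributes $Bv_u(N)+\frac{B(B+1)}{2}$, and the other users contribute at least $B(A-N)$. Every other time $t\geq N$ contributes at least $A$. Adding these terms gives the first bound.

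For an open-loop policy, the users other than $u$ have the ages that they would have without jamming. Averaged over $u$, these ages sum to at least $\frac{N-1}{N}A=A-N+\frac{N-1}{2}$. This raises the bound by $\frac{(N-1)B}{2}$. Further, for $1\leq k<N$, with probability at least $1-k/N$ user $u$ is not scheduled in the first $k$ slots after the blocking ends. In that case $v_u(N+B+k)\geq B$. These $N-1$ times add another $\frac{(N-1)B}{2}-O(1)$.

(b) Let $u$ be an oldest user at time $N$, and call the slots $N,N+1,\ldots$ steps $1,2,\ldots$. Let $n=\lceil T^{1/3}\rceil$. The adversary takes $k=\infty$ with probability $\frac12$, and otherwise draws $k$ uniformly from $\{1,\ldots,n\}$. It blocks an oldest user in every step until its budget is spent, with one exception: it pauses in step $k$ if $x(N)=0$ and $u$ was scheduled in all earlier steps.

Each block raises $x$ by one. If $x(N)\geq1$, then $\sum_{t\geq N}x(t)\geq\frac{B(B+1)}{2}+B$, and we are done. Suppose $x(N)=0$, so that the ages at time $N$ are $1,\ldots,N$. Just before a pause, the ages are $k,\ldots,k+N-1$. The pause leaves $x$ unchanged if $u$ is scheduled, and raises it by one otherwise. Hence $\sum_{t\geq N}x(t)\geq\frac{B(B+1)}{2}$ always, and the second kind of pause adds at least $B$ to this bound.

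Let $\tau$ be the first step in which the policy does not schedule $u$ when there is no pause. If $\tau\leq n$, then $k=\tau$ has probability $\frac{1}{2n}$ and gives the second kind of pause. If $\tau>n$ and $k=\infty$, then $y(N+r)\geq r$ for $r\leq n$, which adds at least $n^2/2$. By (\ref{eq:xy}),
\begin{align}
\E[J]\geq J_0+\min\Big\{\frac{B}{2n},\frac{n^2}{4}\Big\}-O(1),
\end{align}
which proves (b).
\end{Proof}

Our policy uses uniform scheduling as a fallback. The next lemma bounds its cost. In the rest of this section, $C$ denotes constants that depend only on $N$.

\begin{lemma}\label{lem:unif}
Suppose that at time $t_0$ all ages are at most $z\leq T$, and that $b$ blocks remain. If the users are scheduled uniformly and independently from $t_0$ on, then against any adaptive adversary the expected total age from $t_0$ to $T$ is at most $\frac12(z+b)^2+CT\log T$.
\end{lemma}

\begin{Proof}
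Divide the slots $t_0,\ldots,T$ of each user into gaps, and let $R$ be the largest number of unblocked slots in a gap. Each unblocked slot of a user gives it a delivery with conditional probability $1/N$. Thus $\Prob(R>r)\leq NT(1-1/N)^r$, and $\E[R]\leq C\log T$. By (\ref{eq:gap}), a gap contributes at most $j^2/2+G(R+1)$. The initial age adds at most $z(j+R)$ to the first gap of each user. As $\sum j\leq b$ and $\sum G\leq NT$, the total is at most $b^2/2+zb+NT(2R+1)$.
\end{Proof}

We now define a feedback policy $\pi_1$. It draws a user $\theta$ uniformly and acts as if the users $\theta,\theta+1,\ldots,\theta+N-1$ (modulo $N$) had initial ages $N,N-1,\ldots,1$. The resulting ages are always distinct, dominate the true ages, and are at most $2T$. We use these ages both in the policy and in its analysis. Let $m=\lceil T^{1/3}\rceil$ and $L=\kappa m$, where $\kappa$ is a sufficiently large integer depending only on $N$ and $\alpha$.
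\begin{itemize}
\item \emph{Phase 1.} Schedule the oldest user until $L$ transmissions have failed in total.
\item \emph{Phase 2.} Schedule the second oldest user with probability $1/m$, and the oldest otherwise, until this phase has had $N-1$ deliveries. Let $u$ be the oldest user at its end.
\item \emph{Phase 3.} At the start of each slot, move to Phase 4 if $v_u\geq B-L$. If not, schedule $u$ with probability $1/m$, which we call a \emph{probe}, and the second oldest user otherwise. A delivery to $u$ is an \emph{alarm}. An alarm ends the phase, and scheduling is uniform from then on.
\item \emph{Phase 4.} Schedule the oldest user until time $T$.
\end{itemize}
Phases 1 and 2 make one user much older than the rest. Phase 3 then serves the rest at almost full rate. The adversary can save budget in Phase 3 only by risking an alarm, and the proof shows that this risk outweighs the saving.

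\begin{theorem}\label{th:up}
Under $\pi_1$, every adaptive adversary gives $\E[J]\leq J_0+O(T^{2/3})$, and every oblivious adversary gives $\E[J]\leq J_0-\frac{(N-1)B}{2}+O(T^{2/3})$.
\end{theorem}

\begin{Proof}
Fix $\theta$ and an adaptive adversary with an integer budget $B'$, where $B-N<B'\leq B$. We show that
\begin{align}\label{eq:claim}
\E\Big[\sum_{t=1}^T\big(x(t)+y(t)\big)\Big]\leq\frac{B'(B'+1)}{2}+O(T^{2/3}).
\end{align}
The case $B'=B$ is the first assertion.

\emph{Step 1: Counting slots.} Let $d$ be the length of Phase 2 and $n_p$ the number of probes. Let $s_2$ count the slots of Phase 2 in which nobody is blocked and the second oldest user is scheduled. Let $s_3$ count the slots of Phase 3 in which $u$ is not blocked. Put $s=s_2+s_3\leq T$, and let $p_a$ be the probability of an alarm.

Each slot of Phase 2 has a delivery with conditional probability at least $1/m$. At most $N-1$ slots of that phase have no block, since each such slot has a delivery. Each slot counted by $s_3$ is an alarm with conditional probability $1/m$. Therefore,
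\begin{align}\label{eq:mom}
\E[d^2]\leq Cm^2,\qquad \E[n_p]\leq\frac Tm,\qquad \E[s]\leq\frac Nm+mp_a.
\end{align}
Let $b(t)$ be the remaining budget. The sum $x(t)+b(t)$ starts at $B'$. It does not increase in a slot with a block or with a delivery to the oldest user. Any other slot of the four phases raises it by one and is counted by $s$. Thus, throughout these phases,
\begin{align}\label{eq:pot}
x(t)+b(t)\leq B'+s.
\end{align}
The probability of probes in 12 consecutive slots is at most $Tm^{-12}\leq T^{-3}$. We exclude this event until Step 4. Put $W=L^2+d^2+n_p+Ts$.

\emph{Step 2: The excess in the four phases.} We use the following fact repeatedly. If deliveries within a group of $k$ users always go to its oldest member, then any $k$ successive deliveries reach the whole group.

In Phase 1, all ages are at most $N+L$, and the excess is zero unless one of the preceding $N$ slots had a failure. In Phase 2, all ages are at most $N+L+d$. These two phases contribute at most $C(L^2+d^2)$.

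While Phase 2 lasts, at least two users have had no delivery in it, and the two oldest users are among them. Hence its $N-1$ deliveries reach all users except $u$. These users enter Phase 3 with ages at most $d$.

Let $H=12(N+s)$. Any $H$ consecutive slots of Phase 3 include at least $N+s$ slots without a probe, and at most $s$ of those fail. So the users other than $u$ have ages at most $d+H$ in the first $H$ slots of the phase, and at most $H$ afterwards. After the first $H$ slots, $y(t)=0$ unless one of the preceding $N-1$ slots had a probe or a failure. The sum of $y(t)$ over Phase 3 is therefore at most
\begin{align}
NH(d+H)+N^2H(n_p+s)\leq CW.
\end{align}

Just after Phase 3, let $b$ be the remaining budget and $z$ the largest age among the users other than $u$. Then $z\leq d+H$, so $z^2\leq CW$. If Phase 4 is reached, then $b\leq L+N+s$ by (\ref{eq:pot}). The excess in Phase 4 is nonzero at no more than $N(b+1)$ times. All ages in that phase are at most $z+N+b$, except the age of $u$ up to its first delivery. Note that $N^2(b+1)(z+N+b)\leq CW$.

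It remains to sum $x(t)$ from the end of Phase 2 through the slot of the first delivery to $u$, or through $T$. On this interval, $x$ is nonnegative and rises by one per slot. Let $X$ be its last value, with $X=0$ if the interval is empty. The total excess of the four phases is then at most
\begin{align}\label{eq:four}
\frac{X(X+1)}{2}+CW.
\end{align}
Since $X\leq B'+s$, the total excess without an alarm is at most $\frac{B'(B'+1)}{2}+CW$.

\emph{Step 3: An alarm.} In this case $s\geq1$, so $T\leq W$. Put $M=B'-L$ and $Y=z+b$. By Lemma~\ref{lem:unif}, the conditional expected excess after the alarm is at most $Y^2/2+CT\log T$. We claim that
\begin{align}\label{eq:three}
X\leq M,\qquad Y\leq M+N+s,\qquad X+Y\leq M+L+s+z.
\end{align}
The first inequality holds because $v_u<B-L$ in the alarm slot, and the third follows from (\ref{eq:pot}). For the second, $z$ is at most the number of slots in Phases 2 and 3. All but at most $N+s$ of those slots used a block, and Phase 1 used at least $L$ blocks.

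Let $Y'=\min\{Y,M\}$, so that $Y^2\leq Y'^2+CW$. Since $X,Y'\in[0,M]$, convexity and (\ref{eq:three}) give
\begin{align}
X^2+Y'^2\leq M^2+\big((X+Y'-M)^+\big)^2\leq M^2+CW.
\end{align}
We add (\ref{eq:four}) and use $M^2/2=B'^2/2-B'L+L^2/2$. Given the history through the alarm, the expected total excess is at most
\begin{align}\label{eq:alarm}
\frac{B'(B'+1)}{2}-B'L+CW+CT\log T.
\end{align}

\emph{Step 4: Averaging.} The total excess never exceeds $2NT^2$, and (\ref{eq:alarm}) is nonnegative for large $T$. So the excluded event adds at most $C$ to the expectation. By (\ref{eq:mom}) and $\log T\leq Cm$, the left side of (\ref{eq:claim}) is at most
\begin{align}
\frac{B'(B'+1)}{2}+C\Big(L^2+\frac Tm\Big)+mp_a(CT-\kappa B').
\end{align}
Here $C$ does not depend on $\kappa$. For $\kappa\geq2C/\alpha$, the last term is nonpositive, and (\ref{eq:claim}) follows.

\emph{Step 5: An oblivious adversary.} Fix a blocking matrix. Until the first failure, $\pi_1$ follows the cyclic schedule that starts at $\theta$. Let $w$ be the number of blocks before the first one that hits this schedule, truncated at $N-1$. Set $w=N-1$ if no block hits it. Deleting the blocks before the first hit, or all blocks if there is none, does not change the trajectory. So, given $\theta$, (\ref{eq:claim}) applies with $B'=B-w$.

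Each block hits the cyclic schedule for exactly one $\theta$. Hence $\Prob(w<k)\leq k/N$ for $1\leq k<N$, and $\E[w]\geq\frac{N-1}{2}$. The second assertion follows from $\frac{(B-w)(B-w+1)}{2}\leq\frac{B(B+1)}{2}-Bw+N^2$.
\end{Proof}

The two guarantees together give the values of the games with feedback.

\begin{theorem}
In the model without diversity,
\begin{align}
V_{\rm fb,ob}=\Delta_0-\frac{\alpha(N-1)}{2N}+O(T^{-1/3}),\qquad V_{\rm fb,ad}=\Delta_0+\Theta(T^{-1/3}).
\end{align}
The pairs $(\pi_1,\psi_1)$ and $(\pi_1,\psi_2)$ are $O(T^{-1/3})$-Nash equilibria of the respective games.
\end{theorem}

\begin{Proof}
Divide the bounds of Theorems~\ref{th:low} and \ref{th:up} by $NT$. A unilateral deviation gains at most the difference between the upper and the lower bound.
\end{Proof}

\section{Equilibrium for Model without Diversity: Open-Loop Policies}
We first treat the oblivious adversary, which is the information structure of \cite{bu2}. Let $h=N\sqrt{2/B}$ and $\eta=Nh$. The policy $\pi_2$ draws $\theta$ uniformly modulo $N$. Independently in each slot $t$, it makes a \emph{regular} attempt to user $t+\theta$ modulo $N$ with probability $1-\eta$. Otherwise, it makes a \emph{random} attempt to a uniformly chosen user.

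\begin{theorem}
In the model without diversity,
\begin{align}
V_{\rm ol,ob}=\Delta_0+\frac{\alpha(N-1)}{2N}+O(T^{-1/2}),
\end{align}
and $(\pi_2,\psi_1)$ is an $O(T^{-1/2})$-Nash equilibrium of this game.
\end{theorem}

\begin{Proof}
Theorem~\ref{th:low}(a) gives the lower bound. For the upper bound, fix a blocking matrix and a user. Suppose that this user is blocked in $j$ slots, which form maximal intervals $S_1,\ldots,S_\rho$ in increasing order. Following (\ref{eq:win}), we count the windows in which it has no delivery.

The mean time since its last regular attempt is at most $\frac{N+1}{2}+\frac{N\eta}{1-\eta}$. So the windows without a regular attempt to this user, together with its share $T$ of the term $NT$, contribute at most $\frac{(N+1)T}{2}+O(\eta T)$.

In any other such window, the first and last regular attempts to the user are in blocked slots $s\leq s'$. Both must lie in the residue class of the user, which has probability $\frac1N$ if $s\equiv s'$ modulo $N$, and zero otherwise. Given such a $\theta$, each end of the window has at most $\frac{N}{1-\eta}$ possible positions in expectation. These two counts are independent of each other and of the slots in $[s,s']$. If $s\in S_r$ and $s'\in S_{r'}$, then at least $|r-r'|$ unblocked slots lie between them, and none may have a random attempt to this user. Also, $s$ and $s'$ must be regular. A congruent pair $s<s'$ thus contributes at most $N(1-h)^{|r-r'|}$, and a pair $s=s'$ contributes at most $\frac{N}{1-\eta}$.

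Let $n_{r,c}$ be the number of slots of $S_r$ in residue class $c$. It differs from $|S_r|/N$ by at most one, and these differences sum to zero over $c$. Hence $N\sum_c n_{r,c}n_{r',c}\leq|S_r||S_{r'}|+N^2$. The windows under consideration therefore contribute at most $\frac{jN}{1-\eta}-\frac{jN}{2}+Q$, where, for $j\geq1$,
\begin{align}
Q&=\frac12\sum_{r,r'}(1-h)^{|r-r'|}\big(|S_r||S_{r'}|+N^2\big)\nonumber\\
&\leq\frac{j^2}{2}-\frac{hj(\rho-1)}{2}+\frac{N^2\rho}{h}
\leq\frac{jB}{2}-\frac{hB(\rho-1)}{2}+\frac{N^2\rho}{h}
=\frac{jB}{2}+\frac{N^2}{h}.
\end{align}
The first inequality uses $\sum_{r\neq r'}|S_r||S_{r'}|\geq j(\rho-1)$. The second uses $j(B-j)\geq h(\rho-1)(B-j)$. The equality holds because $hB/2=N^2/h$. For $j=0$ there are no such windows. Summing over the users, with $\sum j\leq B$, gives
\begin{align}
\E[J]\leq AT+\frac{B^2+NB}{2}+O(\sqrt T)=J_0+\frac{(N-1)B}{2}+O(\sqrt T),
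\end{align}
which matches the lower bound.
\end{Proof}

An adaptive adversary has two further options. It can wait until some user is unusually old, and it can leave unblocked the slots in which its target is unlikely to be scheduled. The next theorem shows that no open-loop policy prevents both. The squaring recursion in the proof resembles the layered induction for balanced allocations \cite{azar}.

\begin{theorem}\label{th:lll}
For every open-loop policy in the model without diversity, some adaptive adversary gives $\E[J]\geq\frac{B^2}{2}+\Omega(T\log\log T)$.
\end{theorem}

\begin{Proof}
Let $D$ be a positive integer such that the policy has $\E[J]\leq B^2/2+DB$ against every adaptive adversary. We show that $D=\Omega(\log\log T)$. If $G$ is the largest age attained in the horizon, then $J\geq G^2/2\geq B^2/2+B(G-B)$. So, for every adversary,
\begin{align}\label{eq:G}
\E[G]\leq B+D.
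\end{align}

Put $T_0=\min\{B,\lfloor(T-B)/2\rfloor\}$, and let $\mathcal F_t$ be the history of the schedule before slot $t$. Let $w(t)$ be the age that user 2 would have without jamming. Let $p(t)$ be the probability, given $\mathcal F_t$, that user 1 is scheduled in slot $t$. Since the policy is open-loop, jamming affects neither quantity. For $1\leq t,n\leq T_0$, define
\begin{align}
c(t,n)=\E\Big[\#\big\{s\in[t,t+n):p(s)\leq\tfrac{1}{2n}\big\}\,\Big|\,\mathcal F_t\Big].
\end{align}

An adversary that holds its full budget at time $t$ has two attacks. First, it can block user 2 for $B$ slots, which gives $G\geq B+w(t)$. Second, it can block user 1 in those slots $s\in[t,t+n)$ with $p(s)>\frac{1}{2n}$, and then in every slot until its budget is spent. To analyze this attack, let $\phi$ start at zero at time $t$, return to zero at each delivery to user 1, and rise by one in other slots. Then $\phi\leq v_1$. The sum of $\phi$ and the remaining budget is unchanged in a blocked slot. In an unblocked slot $s\in[t,t+n)$, its conditional expected increase is $1-p(s)(\phi+1)\geq\frac12$. The second attack thus gives $\E[G\mid\mathcal F_t]\geq B+c(t,n)/2$. Both attacks end by time $2T_0+B\leq T$.

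Call a time $t\leq T_0$ \emph{bad} if $w(t)\geq2D$, or if $c(t,n)\geq4D$ for some $n\leq T_0$. This is determined by $\mathcal F_t$. Let $\tau$ be the first bad time, or $T_0+1$ if there is none. The adversary can wait until $\tau$ and start the corresponding attack, using the first attack if $\tau=T_0+1$. This gives $\E[G]\geq B+2D\,\Prob(\tau\leq T_0)$. By (\ref{eq:G}), $\Prob(\tau\leq T_0)\leq\frac12$.

Let $M_k=\E[\#\{t<\tau:w(t)\geq k\}]$. Then $M_1\geq T_0/2$ and $M_{2D}=0$. For $n\leq T_0$, cover $[1,T_0]$ by at most $2T_0/n$ consecutive intervals of length $n$. An interval that starts at $t<\tau$ has $c(t,n)<4D$. So the expected number of times $t<\tau$ with $p(t)\leq\frac{1}{2n}$ is at most $8DT_0/n$. If $w(t)\geq k$ and user 1 is scheduled in slot $t$, then $w(t+1)\geq k+1$. At most one $t<\tau$ has $t+1=\tau$. Therefore,
\begin{align}\label{eq:rec}
M_{k+1}+1\geq\frac{1}{2n}\Big(M_k-\frac{8DT_0}{n}\Big).
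\end{align}

Define $r_1=2$ and $r_{k+1}=128Dr_k^2$. If $M_k\geq T_0/r_k$ and $r_{k+1}\leq T_0$, then (\ref{eq:rec}) with $n=16Dr_k$ gives $M_{k+1}\geq2T_0/r_{k+1}-1\geq T_0/r_{k+1}$. Since $M_{2D}=0$, we must have
\begin{align}
T_0<r_{2D}\leq(256D)^{2^{2D-1}}.
\end{align}
As $T_0=\Theta(T)$, this gives $D=\Omega(\log\log T)$.
\end{Proof}

We now give an open-loop policy $\pi_3$ that attains this order. Let $\gamma=3/2$ and $\epsilon_k=\frac1N2^{-\gamma^k}$. The policy runs in cycles, each starting at level $0$. At level $k$ in slot $t$, with probability $\epsilon_k$ it schedules a uniformly chosen user and moves to level $k+1$. Otherwise, it schedules user $t$ modulo $N$. The cycle ends after $N$ consecutive slots of the latter kind. Thus, every cycle schedules every user.

\begin{theorem}
Under $\pi_3$, every adaptive adversary gives $\E[J]\leq\frac{B^2}{2}+O(T\log\log T)$. Consequently, in the model without diversity,
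\begin{align}
V_{\rm ol,ad}=\Delta_0+\Theta(\log\log T).
\end{align}
\end{theorem}

\begin{Proof}
Continue the cycles beyond $T$. Let $\ell$ and $K$ be the length and the final level of a cycle, and put $Z=N/\epsilon_K$. These variables have the same law in every cycle and are independent of the history before it. We have $\ell\leq N(K+1)$ and
\begin{align}
\Prob(K\geq k)\leq\prod_{r=0}^{k-1}N\epsilon_r=4\cdot4^{-\gamma^k}.
\end{align}
Since $Z=N^22^{\gamma^K}$, the constant $C_1=2\E[\ell(16Z/\alpha+\ell+1)]$ is finite. By a union bound, the length $R$ of the longest of the first $T$ cycles satisfies
\begin{align}
\E[R]\leq N+N\sum_{k\geq1}\min\{1,4T\cdot4^{-\gamma^k}\}=O(\log\log T).
\end{align}

Let $j_0=\lceil16C_1/\alpha\rceil$ and $g(j)=j(B-j)/2$. Call a slot of a gap \emph{late} if that gap already had at least $j_0$ blocks when the current cycle began. A complete cycle with no delivery to a user must contain a block of that user. So each gap has at most $(j_0+1)R$ slots that are not late. Let $S$ be the number of late unblocked slots, summed over all gaps of all users. Since $\sum j\leq B$ and $\sum G=NT$, (\ref{eq:gap}) gives
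\begin{align}\label{eq:late}
J\leq\frac{B^2}{2}-\sum_{\rm gaps}g(j)+TS+NT\big((j_0+1)R+1\big).
\end{align}

Consider a late unblocked slot at level $k$, with $j'$ blocks so far in its gap. Call it \emph{cheap} if $\epsilon_kg(j')/N<2T$. Write $S=S_c+S_n$, where $S_c$ counts the cheap slots. In any unblocked slot, the gap ends with final count $j'$ with conditional probability at least $\epsilon_k/N$. Hence
\begin{align}\label{eq:Sn}
T\,\E[S_n]\leq\frac12\E\Big[\sum_{\rm gaps}g(j)\Big].
\end{align}

As $g(j')\geq\frac B4\min\{j',B-j'\}$, a cheap slot has $\min\{j',B-j'\}\leq16Z/\alpha$. Suppose that a cycle begins when the current gap of a user has $a\geq j_0$ blocks. The conditional expected number of cheap slots of that user in the cycle is at most
\begin{align}
\varphi(a)=\E\big[\ell\,\mathbf 1\{\min\{a,B-a\}\leq16Z/\alpha+\ell\}\big],
\end{align}
and $\sum_{a=0}^B\varphi(a)\leq C_1$. Within one gap, the values of $a$ at successive cycle starts strictly increase. So $\E[S_c]$ is at most $C_1$ times the expected number of gaps with $j\geq j_0$. At most one gap has $j>B/2$, and a gap with $j_0\leq j\leq B/2$ has $g(j)\geq Bj_0/4\geq2C_1T$. Therefore,
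\begin{align}\label{eq:Sc}
T\,\E[S_c]\leq C_1T+\frac12\E\Big[\sum_{\rm gaps}g(j)\Big].
\end{align}
Inserting (\ref{eq:Sn}) and (\ref{eq:Sc}) into (\ref{eq:late}) proves the upper bound. Theorem~\ref{th:lll} gives the matching lower bound.
\end{Proof}

\section{Nash Equilibrium for Model with Diversity}
Let $\pi^*$ schedule an oldest user in every slot, and let $\pi^\circ$ schedule the users in round robin order. Both choose the sub-carriers uniformly and independently across slots. Put $n=T-1$, and let $S^*$ be the interval of $B$ slots that starts at $\lfloor(n-B)/2\rfloor+1$. Let $\psi^*$ block an independent uniform sub-carrier in each slot of $S^*$. This is the adversary of \cite{bu2}, and $\pi^*$ is the policy of \cite{bue}.

Centered blocking is shown to be optimal against uniform stationary scheduling in \cite[Lemma~5]{bu1}. There, the cost of a window is exponential in its number of blocked slots. We need the following extension to all convex costs.

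\begin{lemma}\label{lem:center}
Let $1\leq\ell\leq n$, and let $f$ be nondecreasing and convex on the nonnegative integers. Among the sets $S\subseteq\{1,\ldots,n\}$ with $|S|\leq B$, the set $S^*$ maximizes $\sum_{|I|=\ell}f(|S\cap I|)$.
\end{lemma}

\begin{Proof}
The function $f$ is a constant plus a nonnegative combination of the functions $(j-c)^+$ with integers $c\geq0$. It suffices to treat one of these, with $c<B$. Write $S=\{s_1<s_2<\cdots\}$. Then $(|S\cap I|-c)^+$ is the number of indices $k$ with $[s_k,s_{k+c}]\subseteq I$. For $1\leq s\leq n-c$, the number of windows of length $\ell$ that contain $[s,s+c]$ is
\begin{align}
\nu(s)=\big(\min\{s,\ n-c+1-s,\ \ell-c,\ n-\ell+1\}\big)^+.
\end{align}
As $s_{k+c}\geq s_k+c$, the sum in the lemma is at most $\sum_{k\leq|S|-c}\nu(s_k)$, with equality if $S$ is an interval. This is at most the sum of the $B-c$ largest values of $\nu$. The function $\nu$ is symmetric and unimodal on $\{1,\ldots,n-c\}$. The first $B-c$ elements of $S^*$ form a centered interval of that set, so $S^*$ attains the bound.
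\end{Proof}

The next theorem gives an equilibrium over all feedback policies, with no large $T$ approximation.

\begin{theorem}\label{th:nash}
In the model with diversity, with feedback policies and an oblivious adversary, $(\pi^*,\psi^*)$ is a Nash equilibrium for every $T$.
\end{theorem}

\begin{Proof}
Let $d(I)$ be the number of deliveries in a window $I$. Every policy satisfies
\begin{align}\label{eq:U}
U(I)\geq\big(N-d(I)\big)^+.
\end{align}
Equality holds under $\pi^*$, whose deliveries go to the users in cyclic order.

Against $\psi^*$, each slot of $S^*$ fails with conditional probability $q$, whatever the history and the current action of the base station. No other slot fails. So the law of $d(I)$ is the same for all policies, and $\pi^*$ is a best response by (\ref{eq:win}) and (\ref{eq:U}).

Now fix $\pi^*$ and a blocking matrix that is active on a set $S$ of slots. These slots fail independently with probability $q$. Thus, for $|I|=\ell$, we have $\E[U(I)]=f_\ell(|S\cap I|)$, where
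\begin{align}
f_\ell(j)=\E\big[(N-\ell+{\rm Bin}(j,q))^+\big].
\end{align}
The increments $f_\ell(j+1)-f_\ell(j)=q\,\Prob({\rm Bin}(j,q)\geq\ell-N)$ are nonnegative and nondecreasing in $j$. By Lemma~\ref{lem:center}, $S^*$ maximizes the contribution of every length $\ell$ to (\ref{eq:win}). Hence $\psi^*$ is a best response.
\end{Proof}

Finally, we compute the values of all four games. In contrast with the model without diversity, observing the base station is worth only $O(1/T)$ to the adversary.

\begin{theorem}
In the model with diversity, for both the oblivious and the adaptive adversary,
\begin{align}
\tilde V_{\rm fb}&=\frac{N+1}{2}\Big(1+\frac{\alpha}{N_{sub}-1}\Big)+O(1/T),\label{eq:vfb}\\
\tilde V_{\rm ol}&=\frac{N+1}{2}+\frac{\alpha N}{N_{sub}-1}+O(1/T).\label{eq:vol}
\end{align}
The pairs $(\pi^*,\psi^*)$ and $(\pi^\circ,\psi^*)$ are $O(1/T)$-Nash equilibria of the feedback and open-loop games, respectively.
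\end{theorem}

\begin{Proof}
For the upper bounds, fix an adaptive adversary. Let $\beta_t$ indicate a block in slot $t$. Let $\xi_t$ indicate that the base station selects the blocked sub-carrier, or sub-carrier 1 if none is blocked. Given the past and the current action of the adversary, $\xi_t$ is Bernoulli with mean $q$. So the $\xi_t$ are i.i.d., and we extend them beyond $T$. Slot $t$ fails exactly when $\beta_t\xi_t=1$. The expected number of failures is at most $qB$, and $(\xi_s)_{s>t}$ is independent of $\beta_t\xi_t$.

Under either $\pi^*$ or $\pi^\circ$, $J$ is a function of the set of failed slots, and $J\leq AT$ when this set is empty. We insert the failures one at a time, from the last to the first, and bound each increase using (\ref{eq:win}).

Under $\pi^*$, inserting a failure at $t$ raises $U([t-a,t+c])$ by one exactly when $a+d([t+1,t+c])\leq N-1$. Every slot with $\xi_s=0$ has a delivery. So, for each $0\leq a<N$, the number of such $c\geq0$ is at most the waiting time for the $(N-a)$th zero of $\xi$ after $t$. The sum of these waiting times has mean $\frac{A}{1-q}$ and is independent of $\beta_t\xi_t$. Hence
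\begin{align}\label{eq:u1}
\E[J]\leq AT+\frac{qBA}{1-q}.
\end{align}
Under $\pi^\circ$, the failure affects only the windows in which $t$ was the sole delivery to its user. Such a window has at most $N$ possible left ends. It has at most $Nk$ possible right ends, where $k\geq1$ is the first index with $\xi_{t+kN}=0$. As $\E[k]=\frac{1}{1-q}$, the same argument gives
\begin{align}\label{eq:u2}
\E[J]\leq AT+\frac{qBN^2}{1-q}.
\end{align}

For the lower bounds, fix $\psi^*$. In (\ref{eq:win}), keep only the windows that lie entirely before, inside or after $S^*$. A segment of $r$ slots contains at least $r-\ell$ windows of length $\ell$. Outside $S^*$, we use $U(I)\geq(N-|I|)^+$ and $\sum_{\ell\geq0}(N-\ell)^+=A$. Inside $S^*$, suppose that $\E[U(I)]\geq u_{|I|}$, where $u_0=N$ and $\sum_\ell\ell u_\ell<\infty$. With the terms $\ell=0$ accounting for $NT$, we obtain
\begin{align}\label{eq:l}
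\E[J]\geq(T-B)A+B\sum_{\ell\geq0}u_\ell-O(1).
\end{align}

For a feedback policy, (\ref{eq:U}) allows $u_\ell=\E[(N-{\rm Bin}(\ell,1-q))^+]$. Then
\begin{align}
\sum_{\ell\geq0}u_\ell=\sum_{k=1}^N\sum_{\ell\geq0}\Prob\big({\rm Bin}(\ell,1-q)<k\big)=\sum_{k=1}^N\frac{k}{1-q}=A+\frac{qA}{1-q}.
\end{align}
For an open-loop policy, condition on its schedule. If user $i$ is scheduled $n_i$ times in $I\subseteq S^*$, then $\E[U(I)]=\sum_iq^{n_i}$. By convexity, this sum is smallest when the $n_i$ differ by at most one. For $\ell=kN+r$ with $0\leq r<N$, we may thus take $u_\ell=q^k(N-r+rq)$. Then
\begin{align}
\sum_{\ell\geq0}u_\ell=\frac{A+q(A-N)}{1-q}=A+\frac{qN^2}{1-q}.
\end{align}
In both cases $u_\ell$ decays exponentially, so (\ref{eq:l}) applies and matches (\ref{eq:u1}) and (\ref{eq:u2}) within $O(1)$. Dividing by $NT$ and using $\frac{q}{1-q}=\frac{1}{N_{sub}-1}$ gives (\ref{eq:vfb}), (\ref{eq:vol}) and the equilibrium claims.
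\end{Proof}

\end{document}
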